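# Finding maximum correlations whenever they can be verified

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact algorithm is given that finds the most highly correlated pair among $p$ variables after computing only $p^{1+o(1)}$ correlations. It does so on every dataset whose subsets all have almost linear-size proofs of the answer by one- or two-bridge bounds. No distribution or dimension is assumed. For arbitrary proofs and random subsets, verification with exponent $v$ is shown to imply search with exponent $1+1/(3-v)$, and this exponent is shown to be optimal for every $v\in[1,2]$.

## 1 Introduction

Procedures such as treelets [2] repeatedly ask for the two most highly correlated variables in a dataset. Each correlation costs a pass through the observations, so one would like to compute few of the $p(p-1)/2$ correlations.

Fillmore [1] proposed computing all correlations with one "bridge" variable and using them to bound the others. He showed that $\Theta(p)$ correlations then suffice on average if the correlations are iid uniform on $[-1,1]$, and he asked about other distributions and about dependence. Dependence is unavoidable, since three iid uniform numbers need not form a correlation matrix.

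Bridges are called pivots in the similarity search literature, where bounds are built from one pivot [3, 4], two [5, 6], or many [7]. The general near-linear guarantees that we know of assume low rank or low doubling dimension [8, 9, 10]. Krauthgamer and Lee [11] characterize approximate nearest neighbor search by doubling dimension. Hetland [12] identifies the shortest pivot proof for a single query when the distances within the database are already stored. These results do not say whether an algorithm that starts with no correlations can find good bridges whenever good bridges exist.

In this paper we address that question, measuring a dataset by the number of correlations needed to *prove* the answer. Our main algorithm (§4) is almost linear whenever every subset has an almost linear proof by one or two bridges (§5). The proof may use different bridges for different pairs, and it may be chosen with full knowledge of the data. The algorithm is told nothing about it. We also show that the hypothesis cannot be relaxed to random subsets or to arbitrary proofs (§6). In summary:

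| Almost linear proofs exist for | Kind of proof | Correlations needed to search |
|---|---|---|
| every subset | one or two bridges | $p^{1+o(1)}$ |
| every subset | arbitrary | between $p^{4/3-o(1)}$ and $p^{3/2+o(1)}$ |
| random subsets | one or two bridges | between $\Omega(p^{4/3})$ and $p^{3/2+o(1)}$ |
| random subsets | arbitrary | $p^{3/2\pm o(1)}$ |
| the whole dataset only | two bridges, or arbitrary | $\Theta(p^2)$ |

Kannan, Mathieu, and Zhou [13] made an analogous comparison of verification with search for the reconstruction of bounded-degree graphs.

We begin with notation (§2) and with the case of random subsets (§3), which covers every exchangeable model of dependent correlations.

## 2 Problem formulation and notation

After centering and scaling, the variables are unit vectors $x_1,\dots,x_p$, and $\rho_{ij}=x_i^Tx_j$. Let $\rho_{\max}=\max_{i\ne j}\rho_{ij}$. An algorithm sees the data only by computing correlations. It must report all pairs attaining $\rho_{\max}$, and its cost is the number of distinct correlations computed, including the reported ones. We write $\log$ for $\log_2$.

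For a set $B$ of bridges, let $P$ be the orthogonal projection onto the span of $\{x_b:b\in B\}$, and put

$$r_B(i,j)=(Px_i)^T(Px_j)+\|x_i-Px_i\|\,\|x_j-Px_j\|.$$

For a single bridge $b$, this equals $\cos(\arccos\rho_{ib}-\arccos\rho_{jb})$, the bound of [14] used in [1]. The general form is essentially the simplex bound of [7].

**Proposition 1.** *The correlations within $B\cup\{i\}$ and within $B\cup\{j\}$ determine $r_B(i,j)$. It is the largest value of $\rho_{ij}$ consistent with them, and it does not increase as $B$ grows.*

*Proof.* These correlations determine both projections and the lengths of both residuals. Cauchy–Schwarz gives $\rho_{ij}\le r_B(i,j)$, and making the residuals parallel gives equality. Enlarging $B$ only adds constraints. □

**Definition 1.** Let $Z\subseteq\{1,\dots,p\}$, and let $E$ be a set of pairs in $Z$.

(a) $E$ is a *certificate* for $Z$ if, in every correlation matrix on $Z$ that agrees with $\rho$ on $E$, every pair outside $E$ has correlation less than $\rho_{\max}$.

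(b) $E$ is a *$k$-bridge certificate* if, for every pair $\{i,j\}\subseteq Z$ outside $E$, there is a set $B\subseteq Z$ with $1\le|B|\le k$ such that $r_B(i,j)<\rho_{\max}$ and $E$ contains all pairs within $B\cup\{i\}$ and within $B\cup\{j\}$.

The least sizes of such sets are denoted $C(Z)$ and $C_k(Z)$.

Thus $C\le C_2\le C_1$. The threshold is always the maximum over the whole dataset. This only makes certificates smaller, so the correlations computed by any exact algorithm run on $Z$ form a certificate. We write $Z_s$ for a uniformly random subset of size $s$.

We call a randomized algorithm *reliable* if it is correct with probability at least $2/3$ on every dataset. We use the following standard fact.

**Proposition 2.** *If two datasets have different answers, then a reliable algorithm run on the first computes, with probability at least $1/3$, a correlation on which they differ.*

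*Proof.* With the same random choices, the two runs coincide until such a correlation is computed. □

## 3 Warm-up

Suppose that we keep adding random bridges and always examine the most promising pairs first, much as in [4].

**Algorithm 1.** Order the variables at random and set $B=\emptyset$. Let $\rho^*$ denote the largest correlation computed so far. Repeat the following round.

(a) Add the next variable to $B$ and compute all of its correlations.

(b) Do the following $p$ times. Take the uncomputed pair with the largest bound $r_B$. If there is none, or its bound is less than $\rho^*$, stop and report the pairs attaining $\rho^*$. Otherwise compute its correlation.

**Theorem 1.** *Algorithm 1 is always correct. For every $3\le s\le p$, its expected cost is at most*

$$2ps+\frac{4p^2}{s^2}\,\mathbb E\,C(Z_s).$$

*In particular, if $\mathbb E\,C(Z_s)\le hs^v$ for all $s$, where $h\ge1$ and $1\le v\le2$, the expected cost is $O\big(p\,(hp)^{1/(3-v)}\big)$.*

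*Proof.* Correctness follows from Proposition 1. Every pair computed in step (b) has $r_B\ge\rho_{\max}$. If $\rho^*=\rho_{\max}$, this is the stopping rule. Otherwise some maximizing pair is uncomputed, and its bound is at least $\rho_{\max}$.

Let $B$ consist of the first $s-2$ variables, and let $M$ count the pairs disjoint from $B$ with $r_B\ge\rho_{\max}$. Bounds only decrease, so at most $M/p+1$ further rounds occur. The cost is therefore at most $2ps+2M$.

We estimate $M$ by a leave-out argument, as in [15]. Call $\{i,j\}\subseteq Z$ *essential* for $Z$ if $r_{Z\setminus\{i,j\}}(i,j)\ge\rho_{\max}$. By Proposition 1, every certificate contains every essential pair. Choosing $B$ and then a random pair outside it is the same as choosing $Z_s$ and then a random pair inside it. Hence

$$\mathbb E M\le\binom p2\frac{\mathbb E\,C(Z_s)}{\binom s2}\le\frac{2p^2}{s^2}\,\mathbb E\,C(Z_s).$$

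For the last claim, take $s$ of order $(hp)^{1/(3-v)}$. If this exceeds $p$, the claim is trivial. □

**Corollary 1.** *Let $x_1,x_2,\dots$ be any exchangeable sequence of variables, and let $1\le v\le2$. If some reliable algorithm has expected cost $O(p^v)$ on the first $p$ variables, then Algorithm 1 has expected cost $O(p^{1+1/(3-v)})$.*

*Proof.* The preceding proof used only the expected number of essential pairs. An essential pair of $Z$ either is a maximizer within $Z$, or becomes one when its own correlation is changed. By Proposition 2, a reliable algorithm run on $Z$ computes it with probability at least $1/3$. By exchangeability, $Z_s$ therefore has $O(s^v)$ essential pairs in expectation. □

Thus random bridges save a power of $p$ whenever any method does. We show in §6 that the exponent in Theorem 1 cannot be improved. At $v=1$, however, it is $3/2$, so reaching exponent $1$ requires a different approach.

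## 4 The main algorithm

A short certificate may use many bridges, each useful for only a few variables, and such bridges are expensive to find. We therefore work in a part of the data where small groups of variables contain few candidate pairs. There, every short certificate must use widely useful bridges.

The *density* of a graph is its number of edges divided by its number of vertices. Fix a guess $h\ge1$ for the certificate size per variable.

**Definition 2.** A graph with $m$ vertices and density $d$ is *$\sigma$-spread* if every set $T$ of at most $\sigma m$ vertices spans at most $d|T|/(16h)$ edges.

Lemma 2 below provides a number $\Lambda=\Lambda(p,h)$ such that every graph of density $d>0$ on at most $p$ vertices has a $(1/\Lambda)$-spread subgraph of density at least $d/\Lambda$. Put

$$\theta=\frac1{16h^2\Lambda^2},\qquad N=\left\lceil\frac{100\ln p}{\theta}\right\rceil.$$

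**Algorithm 2.** For $h=1,2,4,\dots$, start with the complete graph $H$ on the $p$ variables and proceed as follows.

- (1) While $H$ has more than $8h\Lambda p$ edges:
  - (a) Find a subgraph $G$ of $H$ as in Lemma 2. Let $S$ be its vertex set and $e$ its number of edges.
  - (b) Sample $N$ edges of $G$ independently and uniformly. Compute the correlations between their endpoints and all of $S$.
  - (c) Consider every $B=\{z,w\}$ with $z$ a sampled endpoint and $w\in S$, allowing $w=z$. Let $\tau_B$ be the $\lceil\theta N/2\rceil$-th smallest value of $r_B$ on the sample. Choose $B$ to minimize $\tau_B$.
  - (d) Compute the correlations between $B$ and $S$. Delete from $H$ the $\lceil\theta e/4\rceil$ edges of $G$ with smallest $r_B$, and record their bounds.
- (2) Compute the correlations of the remaining edges. If the largest exceeds every recorded bound, report the pairs attaining it and stop. Otherwise go on to the next $h$.

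Step (1c) computes no correlations, since each one that it needs involves a sampled endpoint. The deletions are provisional, because $\rho_{\max}$ is not yet known. Step (2) checks them, so the algorithm never reports a wrong answer. It stops at the latest when $h\ge p$.

## 5 Analysis of the main algorithm

**Theorem 2.** *Suppose that $C_2(Z)\le h|Z|$ for every subset $Z$, where $h\ge1$. Then Algorithm 2, which is not given $h$, finds the most highly correlated pairs at expected cost*

$$p\cdot2^{O(\sqrt{\log p\,\log 2h})}.$$

*It can also be implemented in polynomial time, with expected cost*

$$p\cdot 2^{O\left((\log p)^{2/3}(\log(2h\log p))^{1/3}\right)}.$$

*Both bounds are $p^{1+o(1)}$ whenever $h=p^{o(1)}$.*

We may assume $h\le2p$. The proof has three parts: finding spread subgraphs (Lemmas 1 and 2), showing that they have many useful bridges (Lemma 3), and showing that the deletions are safe (Lemma 4).

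We repeatedly use the fact that a graph of density $d>0$ has a subgraph of minimum degree at least $d$, found by removing vertices of smaller degree. The first lemma is a regularization in the style of Erdős and Simonovits [16]. Let $\ell=\lceil\log p\rceil$.

**Lemma 1.** *Given a graph of density $d>0$ on at most $p$ vertices, one can find in polynomial time a subgraph with maximum degree at most $\Delta=\lceil d/2\rceil$ and density at least $\Delta/(8\ell)$.*

*Proof.* Take a bipartite subgraph with at least half the edges, and then a subgraph of it with minimum degree at least $\Delta$. Call its sides $U$ and $W$, with $|U|\ge|W|$.

Greedily choose a maximal subgraph $F$ between $U$ and $W$ with maximum degree at most $\Delta$. If $F$ has at least $\Delta|U|/(4\ell)$ edges, return it.

Otherwise, the set $W'\subseteq W$ of vertices of $F$-degree $\Delta$ has size less than $|U|/4$. Also, more than half of the vertices of $U$ have $F$-degree less than $\Delta/(2\ell)$. By maximality, each of these has fewer than $\Delta/(2\ell)$ neighbors in $W\setminus W'$. Replace $W$ by $W'$, replace $U$ by $|W'|$ of these vertices, and repeat.

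During the first $\ell$ repetitions, every retained vertex of $U$ keeps at least $\Delta/2$ neighbors, so neither side becomes empty. Since $|U|$ shrinks by a factor of at least four each time, the procedure must return. □

The second half of the next proof adapts the use of short walks to find small dense sets [17, 18].

**Lemma 2.** *Every graph of density $d>0$ on at most $p$ vertices has a $(1/\Lambda)$-spread subgraph of density at least $d/\Lambda$, where*

$$\log\Lambda=\sqrt{\log p\,\log16h}.$$

*Such a subgraph can be found in polynomial time if instead*

$$\log\Lambda=\Theta\big((\log p)^{2/3}(\log(2h\log p))^{1/3}\big).$$

*Proof.* For the first claim, put $\gamma=\sqrt{\log(16h)/\log p}$. Let $e(S)$ count the edges within $S$, and choose $S$ to maximize $e(S)/|S|^{1+\gamma}$. Its density $d'$ is at least $dp^{-\gamma}=d/\Lambda$. If $T\subseteq S$ and $|T|\le|S|/\Lambda$, maximality gives

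$$e(T)\le d'|T|\Lambda^{-\gamma}=d'|T|/(16h).$$

For the second claim, put

$$\kappa=\frac1{128h\ell},\qquad g=\log\frac1\kappa,\qquad t=\left\lceil\Big(\frac{\log p}{g}\Big)^{2/3}\right\rceil,\qquad\sigma=\frac{\kappa^{2t}}{2t(t+1)}.$$

Apply Lemma 1 to obtain a graph $G$ with $m$ vertices and degree bound $\Delta$. Let $a=\lceil\kappa\Delta\rceil$. For each vertex $z$, let $R_z$ consist of the vertices that, for some $0\le j\le t$, are reached from $z$ by at least $a^j/(2t\sigma m)$ walks of length $j$. There are at most $\Delta^j$ such walks in total, so

$$|R_z|\le2t(t+1)\sigma m\,\kappa^{-t}=\kappa^tm.$$

We claim that if $G$ is not $\sigma$-spread, then some $G[R_z]$ has a subgraph of minimum degree at least

$$\tfrac14\kappa^2\Delta\,(4p)^{-1/t}.\tag{1}$$

Indeed, a violating set has at most $\sigma m$ vertices and density greater than $\kappa\Delta$. It contains a subgraph $T$ of minimum degree at least $a$. Give each vertex of $T$ exactly $a$ successors among its neighbors in $T$, and fix $z\in T$. Note that $z\in R_z$, because $\sigma m\ge1$.

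Of the $a^t$ walks of length $t$ from $z$ that follow successors, the number lying outside $R_z$ at step $j$ is at most

$$|T|\cdot\frac{a^j}{2t\sigma m}\cdot a^{t-j}\le\frac{a^t}{2t}.$$

So at least $a^t/2$ of them stay in $R_z$. If $\lambda$ is the spectral radius of $G[R_z]$, it follows that $\lambda^t\sqrt p\ge a^t/2$.

Let $b$ be the largest minimum degree of a subgraph of $G[R_z]$. Removing vertices of minimum degree one at a time writes the adjacency matrix as $A+A^T$, where $A$ is nonnegative with row sums at most $b$ and column sums at most $\Delta$. Hence $\lambda\le2\sqrt{b\Delta}$. The two estimates of $\lambda$ prove the claim.

We now search every $G[R_z]$ for a subgraph of minimum degree at least (1). If there is none, we return $G$, which is $\sigma$-spread. If there is one, we start again from it.

Each restart multiplies the number of vertices by at most $2^{-gt}$, so there are at most $\log p/(gt)$ restarts. Each divides the density by at most $16\kappa^{-2}(4p)^{1/t}$, and the last use of Lemma 1 divides it by at most $16\ell$. The logarithm of the total loss is therefore

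$$O\Big(g+\frac{\log p}{t}+\frac{\log^2p}{gt^2}\Big)=O\big(g^{1/3}\log^{2/3}p\big).$$

The same bound holds for $\log(1/\sigma)=O(gt)$. □

Now suppose that the guess $h$ satisfies the hypothesis of Theorem 2, and consider one execution of step (1). Write $m=|S|$ and $e=dm$, so that $d\ge8h$. Call a set $B\subseteq S$ of one or two variables *good* if $r_B<\rho_{\max}$ on at least $\theta e$ edges of $G$.

**Lemma 3.** *At least half of the edges of $G$ have an endpoint that belongs to a good set.*

*Proof.* Let $Z$ consist of the vertices of $S$ that belong to no good set. Suppose that $Z$ spans more than $e/2$ edges of $G$. Take a two-bridge certificate $E$ for $Z$ with $|E|\le hm\le e/8$.

Call a vertex *light* if its degree in $E$ is at most $m/\Lambda$, and *heavy* otherwise. Any pair that uses $z$ as a bridge lies within the $E$-neighborhood of $z$. Because $G$ is spread, the number of its edges that use a light bridge is at most

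$$\sum_{z\text{ light}}\frac{d\deg_E(z)}{16h}\le\frac{2hm\,d}{16h}=\frac e8.$$

Thus more than $e/4$ edges of $G$ are certified using heavy bridges alone. There are at most $2h\Lambda$ heavy vertices, and hence at most $4h^2\Lambda^2$ sets of one or two of them. One such set certifies at least $e/(16h^2\Lambda^2)=\theta e$ edges. This is a good set inside $Z$, a contradiction. □

**Lemma 4.** *With probability at least $1-3p^{-6}$, every edge deleted in step (1d) has $r_B<\rho_{\max}$.*

*Proof.* For each $B\subseteq S$ of size one or two, let $q_B$ be the $\lceil\theta e/4\rceil$-th smallest value of $r_B$ on the edges of $G$. Fewer than $\theta e/4$ edges have $r_B<q_B$. Consider three events:

(i) some sampled endpoint belongs to a good set;

(ii) every good $B$ has $r_B<\rho_{\max}$ on at least $\theta N/2$ sampled edges;

(iii) every $B$ has $r_B<q_B$ on fewer than $\theta N/2$ sampled edges.

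By Lemma 3, (i) fails with probability at most $2^{-N}$. By Chernoff's inequality and a union bound, (ii) and (iii) each fail with probability at most $p^2\exp(-\theta N/12)\le p^{-6}$.

Events (i) and (ii) imply that some set considered in step (1c) has $\tau_B<\rho_{\max}$, so the chosen set does too. Event (iii) gives $q_B\le\tau_B$. Every deleted edge has $r_B\le q_B<\rho_{\max}$. □

It remains to count correlations. Whether or not the guess is valid, one execution of step (1) costs at most $(2N+1)m$ and deletes at least $\theta dm/4$ edges. If $H$ has $M$ edges beforehand, then $d\ge M/(p\Lambda)$. The cost per deleted edge is thus $O(Np\Lambda/(\theta M))$. Summing the harmonic series and adding step (2), the cost of one guess is

$$O\big(p\Lambda\theta^{-2}\log^2p\big)=O\big(ph^4\Lambda^5\log^2p\big)=p\,\Lambda^{O(1)}.$$

The first valid guess is at most twice the $h$ of Theorem 2, and $O(\log p)$ guesses precede it. It executes step (1) fewer than $p^2$ times. By Lemma 4, with probability at least $1-3p^{-4}$, all its recorded bounds are below $\rho_{\max}$. In that case every maximizing pair survives and step (2) succeeds. Otherwise the total cost is still less than $p^2$. This proves Theorem 2. □

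**Remark.** The hypothesis holds, with $h=O(\log^2p)$, for distinct variables whose angular metric has bounded doubling dimension. In that case the pairs of any $Z$ can be covered by products $A\times A'$ with $\operatorname{dist}(A,A')\ge3\operatorname{diam}A$ and $\sum(|A|+|A'|)=O(|Z|\log^2|Z|)$ [19]. Any one point of $A$ is then a bridge for $A\times A'$.

The hypothesis also holds far outside this class. Take $\rho_{ij}=\eta(i+j)$ with $\eta$ tiny, and add two variables, orthogonal to the rest, at angle $\eta/2$ to each other. This dataset has full rank and doubling dimension $\Theta(\log p)$, yet $h\le3$.

## 6 Lower bounds

The following bounds apply to all reliable algorithms, whatever use they make of positive semidefiniteness.

**Theorem 3.** *For every reliable algorithm, each of the following occurs for infinitely many $p$.*

*(a) For each $v\in[1,2]$: the expected cost is $\Omega(p^{1+1/(3-v)})$ on a dataset with $\mathbb E\,C(Z_s)=O(s^v\log p)$ for all $s$.*

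*(b) For each $\epsilon>0$: the expected cost is at least $p^{4/3-\epsilon}$ on a dataset with $C(Z)\le p^\epsilon|Z|$ for all $Z$.*

*(c) The expected cost is $\Omega(p^{4/3})$ on a dataset with $\mathbb E\,C_1(Z_s)=O(s)$ for all $s$.*

*(d) The expected cost is $\Omega(p^2)$ on a dataset with $C_2(\{1,\dots,p\})=O(p)$.*

Each construction contains a *planted pair*: two variables, orthogonal to all the others, whose correlation $\tau$ is the unique maximum. They add at most $2|Z|$ pairs to a certificate, and we ignore them when constructing one.

For (a) and (b) we hide a coloring, as in lower bounds for clustering by equality queries [20]. Let $e_1,\dots,e_K,f_1,\dots,f_K$ be orthonormal. Each variable $u$ in a set $U$ has the form

$$x_u=z_u+\sqrt\beta\,e_{c(u)},$$

where the fixed vector $z_u$ is orthogonal to all the $e$'s and $f$'s. All other variables are fixed and orthogonal to the $e$'s. Among them are disjoint classes $W_1,\dots,W_K$, and only variables in $W_b$ have a component along $f_b$.

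**Lemma 5.** *Suppose that, for all $c,u,b$, replacing $e_{c(u)}$ by $f_b$ in $x_u$ changes the answer. Then, for a uniformly random coloring $c$, every reliable algorithm has expected cost at least $|U|K/400$.*

*Proof.* Suppose otherwise, and choose $u$ and $b$ uniformly. The replacement changes only the correlations of $u$ with $W_b$ and with variables of its own color.

By Markov's inequality, $u$ occurs in more than $K/20$ computed correlations with probability at most $1/10$. The first $\lfloor K/20\rfloor$ of these touch $W_b$ with probability at most $1/20$. They also find a variable of color $c(u)$ with probability at most $1/20$: given the other colors and the algorithm's random choices, the run follows a fixed course until the first match.

A changed correlation is therefore computed with probability at most $1/5$, contradicting Proposition 2. □

*Proof of (a).* Choose unit vectors $y_1,\dots,y_p\in\mathbb R^d$, with $d=O(\log p)$, whose inner products are at most $1/4$ and any $d$ of which are linearly independent. Random vectors have these properties.

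Set $K=\lceil p^{1/(3-v)}/8\rceil$ and $\tau=2/3$. Take $\lfloor p/2\rfloor$ variables $x_u=(y_u+e_{c(u)})/\sqrt2$, and the singleton classes $W_b=\{f_b\}$, whose union we call $W$. The remaining unplanted variables, at least $p/4$ of them, are *anchors* $x_i=y_i$.

All unplanted correlations are at most $5/8$, while a replacement creates a correlation of $1/\sqrt2>\tau$. Lemma 5 gives cost $\Omega(pK)$.

Suppose that $Z=Z_s$ contains $d$ anchors. Form a certificate by joining:

- these $d$ anchors to all of $Z$;
- one representative of each color present to its own color class and to $W\cap Z$;
- all pairs within $W\cap Z$.

The chosen anchors span $\mathbb R^d$. They therefore determine every correlation involving an anchor, and they bound those within $U$ by $5/8$. Each $x_u$ lies in the span of these anchors and its representative, so its correlations with $W$ are determined too.

The size is at most $(d+1)s+2\min(s,K)|W\cap Z|$. The second term has expectation

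$$2\min(s,K)\,\frac{sK}p\le\frac{2s^vK^{3-v}}p=O(s^v).$$

If there are fewer than $d$ anchors, use all pairs. This contributes $O(sd)$ in expectation, since it has probability $\exp(-\Omega(s))$ when $s>8d$. □

*Proof of (b).* Fix an integer $k$ and let $q$ be a large prime. Constants below may depend on $k$. Following Karthik and Manurangsi [21], let $U$ be the polynomials over $\mathbb F_q$ of degree less than $k$, and let $W$ be the monic polynomials of degree $k$. Distinct polynomials agree at no more than $k-1$ points if they lie on the same side, and at no more than $k$ points otherwise. Each $u\in U$ agrees at $k$ points with exactly $\binom qk$ members of $W$.

Put $p=2q^k+2$, $t=\lfloor\frac23\log p\rfloor$, and $K=\lfloor p^{1/3}/q\rfloor$. Let $R$ be a power of two in $[q,2q)$. Give each vertex $i\in U\cup W$ independent uniform labels $a_1(i),\dots,a_t(i)\in\mathbb F_2^{\log R}$. Assign each vertex of $W$ independently to one of $K$ classes.

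Define a bipartite graph $H$ by joining $u$ to $w$ when they agree at $k$ points and $a_j(u)\cdot a_j(w)=0$ for every $j$. With probability $1-o(1)$:

(i) every $u$ has a neighbor in every class;

(ii) every set of at most $K^2$ vertices has density less than $4k$.

For (i), condition on the labels of $u$. Its number of neighbors in a given class is a sum of independent indicators with mean at least $\binom qk2^{-t}/K=\Omega(q)$, and a union bound applies.

For (ii), put $g=2k$ and $J=2gk$. Call a set of $g$ vertices *regular* if its labels are linearly independent for all but at most $J$ values of $j$. The probability that some set is irregular is at most $p^g(t2^g/R)^J=o(1)$.

A violation of (ii) gives a subgraph of minimum degree at least $2g$ on $s\le K^2$ vertices. Averaging over orderings shows that, in some ordering, at least half of these vertices have $g$ earlier neighbors. Given the earlier labels, a vertex is adjacent to all of some regular set of earlier vertices with probability at most

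$$s^g2^{-g(t-J)}=O(q^{-2g})=O(p^{-4}).$$

A union bound over vertex sequences and sets of positions gives $\sum_{s\ge1}\big(2p\cdot O(p^{-2})\big)^s=o(1)$. Fix labels and classes satisfying (i) and (ii).

We next realize $H$ geometrically. Let $\phi_i\in\mathbb R^{q^2}$ be the normalized indicator vector of the graph of the polynomial $i$. Let $\psi_i\in\mathbb R^{tR}$ be the normalized concatenation of $t$ blocks. For $i\in U$, block $j$ is the standard basis vector indexed by $a_j(i)$. For $i\in W$, it is the Hadamard row $\big((-1)^{a_j(i)\cdot b}\big)_b$. Set

$$y_i=\sqrt{1-\tfrac1{2q}}\;\phi_i\ \oplus\ \sqrt{\tfrac1{2q}}\;\psi_i.$$

These unit vectors lie in dimension $d=O(q^2)$. For $u\in U$ and $w\in W$, we have $\psi_u^T\psi_w\le R^{-1/2}$, with equality exactly when all $t$ label products vanish. Also, one agreement of polynomials contributes $(1-\frac1{2q})/q>\frac1{2q}$ to an inner product. Hence the largest inner product $\alpha$ among distinct $y_i$ is attained exactly on the edges of $H$.

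Put

$$x_u=\sqrt{1-\beta}\,y_u+\sqrt\beta\,e_{c(u)},\qquad x_w=\sqrt{1-\beta}\,y_w+\sqrt\beta\,f_b\quad(w\in W_b),$$

and $\tau=(1-\beta)\alpha+\beta/2$. For small $\beta>0$, the planted pair is the unique maximum. By (i), every replacement creates a correlation of $(1-\beta)\alpha+\beta>\tau$. Lemma 5 gives cost $\Omega(p^{4/3-1/k})$.

Finally, consider any $Z$.

If $|Z|\le K^2$, choose $B\subseteq Z$ indexing a basis of the span of $\{y_i:i\in Z\}$. As $\beta\to0$, we have $r_B(i,j)\to y_i^Ty_j$. There are finitely many subsets and colorings, so one sufficiently small $\beta$ makes $r_B<\tau$ on all nonedges of $H[Z]$ in every case. Joining $B$ to $Z$ and adding the edges of $H[Z]$ gives a certificate of size at most $(d+4k)|Z|$.

If $|Z|>K^2$, choose a basis, of size at most $d+1$, within each of the $2K$ colors and classes of $Z$. Join every variable to its own basis, and join all basis variables to one another. This determines every correlation in $Z$, using $O(d|Z|+d^2K^2)=O(p^{4/k}|Z|)$ pairs.

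Taking $k$ large proves (b). □

*Proof of (c).* Take $D^2$ groups of $D$ variables each, and a set $W$ of $D^3$ further variables, so that $p=2D^3+2$. Give these variables integer labels $g(i)\in[1,p]$, equal within a group and otherwise distinct. Number the members of each group by $\pi(i)\in\{1,\dots,D\}$. Independently, *mark* each $w\in W$ for each group with probability $D^{-2}$.

Set $\rho_{ij}=\eta(g(i)+g(j))$, and add $\eta\pi(i)/(2D)$ to $\rho_{iw}$ when $w$ is marked for the group of $i$. For tiny $\eta$, this is a diagonally dominant correlation matrix. Set $\tau=\cos(\eta/(4D))$.

A single bridge $b$ gives a bound of at most $\cos(\rho_{ib}-\rho_{jb})$. Thus any bridge certifies all pairs with different labels, and a marked bridge certifies all pairs within its group.

Except with probability $D^2\exp(-D/8)$, every group has at least $D/2$ marks. In that case $2s$ pairs certify all of $Z_s$, apart from groups that have no marked bridge in $Z_s$. The expected number of pairs in those groups is at most

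$$D^4(s/p)^2\exp\big(-(s-2)D/(2p)\big)=O(s).$$

For the lower bound, choose a random group and a random pair $i,j$ in it. Replacing $x_j$ by a copy of $x_i$ changes the answer. It alters only $\rho_{ij}$ and the correlations of $j$ with variables marked for the group.

Let $Q$ be the expected cost over random markings. The pair $\{i,j\}$ is computed with probability $O(Q/D^4)$. Each newly examined combination of a group and a variable $w$ is marked with probability $D^{-2}$, independently of the past. So a mark of the chosen group is seen with probability at most $Q/D^4$. Proposition 2 gives $Q=\Omega(D^4)$. The exceptional markings contribute $o(1)$ to $Q$. □

*Proof of (d).* Let $y,e_1,\dots,e_{p-2}$ be orthonormal. For tiny $\eta$, put

$$x_i=\cos(i\eta)\,e_i+\sin(i\eta)\,y,\qquad\tau=\cos(\eta/2).$$

The unplanted correlations are $O(\eta^2)$ as $\eta\to0$. So even with all other variables as bridges, the bound for any unplanted pair is $1-O(\eta^4)>\tau$. By Propositions 1 and 2, each such pair is computed with probability at least $1/3$.

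Now choose such a pair $\{i,j\}$ at random and replace $e_j$ by $-e_i$. Only $\rho_{ij}$ changes, so the run is unchanged until that pair is computed. On average this leaves intact at least half of the computations of these pairs, and the expected cost is still $\Omega(p^2)$.

In the new dataset, however, $B=\{i,j\}$ spans $e_i$ and $y$. Every other unplanted pair $\{a,b\}$ disjoint from $B$ therefore has $r_B(a,b)=\cos((a-b)\eta)<\tau$. This is a two-bridge certificate of size $O(p)$. □

## 7 Discussion and future work

We have shown that almost linear two-bridge verification on all subsets implies almost linear search. The proof of Theorem 2 uses only that $r_B$ is a valid bound computable from the correlations involving $B$. It therefore applies unchanged to closest pairs in any metric space with the triangle inequality, and to Ptolemaic bounds [5]. It also finds the top $k$ pairs if $\rho_{\max}$ is replaced throughout by the $k$-th largest correlation.

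Our bounds count correlations, as in [1], and we do not claim that the remaining work is almost linear.

Three questions are left open. First, can the overhead in Theorem 2 be reduced to a polynomial in $h$ and $\log p$? Second, does the theorem hold for three bridges? Step (1c) would then need correlations between unsampled variables. Finally, what are the true exponents in the two rows of the table that lie between $4/3$ and $3/2$?
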